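\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
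\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}

\title{Robustly Learning Monotone Single-Index Models\\ under Every Spherical Distribution in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of fitting a single-index model with an unknown monotone activation to adversarially corrupted data under the squared loss. Wang, Zarifis, Diakonikolas, and Diakonikolas obtained a constant-factor approximation for Gaussian inputs and adversarial labels from $\wt O(d^2B^{12}L^8/\eps^{10})$ samples, where $B$ bounds the activation and $L$ bounds the $L_2$ norm of its derivative. We give a proper constant-factor learner for \emph{every} spherically symmetric input distribution, with no assumption on its moments or density. It uses $\wt O(dB^2/\eps)$ samples, which is optimal up to one logarithmic factor, and its running time is nearly linear in the size of its input. It also tolerates arbitrary corruption of an $\eta$-fraction of the examples, inputs included, at the optimal cost $O(B^2\eta)$. Under label noise, the same sample size suffices in polynomial time for centered elliptical distributions of unknown shape. The algorithm obtains an activation by sorting and reduces each update of the direction to one robust mean estimation problem.
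\end{abstract}

\section{Introduction}

A single-index model (SIM) predicts a label from one linear measurement of the input. It has the form $f(\x)=\sigma(\w\cdot\x)$, where both $\w\in\R^d$ and the activation $\sigma:\R\to\R$ must be learned. When $\sigma$ is monotone and Lipschitz and the label noise has mean zero, efficient algorithms are classical~\cite{KS09,KKSK11}. In statistics, the traditional setting for an unknown activation is an elliptically symmetric input distribution~\cite{LD89}.

In the agnostic model, nothing is assumed about the labels. For a distribution $\D$ on $\R^d\times\R$, write $\Ltwo(f)=\E_{(\x,y)\sim\D}[(f(\x)-y)^2]$. The learner competes with the best loss in the class. We allow, in addition, an adversary who tampers with the sample. An \emph{$\eta$-corrupted sample} of size $N$ is obtained by drawing $N$ independent examples from $\D$, after which the adversary inspects them and replaces up to $\eta N$ of them with arbitrary pairs $(\x,y)$.

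\begin{problem}[Robustly Learning Monotone SIMs]\label{prob:main}
Let $\opt$ be the infimum of $\Ltwo(f)$ over all SIMs with a monotone activation $\sigma:\R\to[-B,B]$. Given $B$, $\eps$, and an $\eta$-corrupted sample from $\D$, output a SIM $\wh f$ of the same kind that, with high probability, satisfies $\Ltwo(\wh f)\le C(\opt+B^2\eta)+\eps$.
\end{problem}

We want $C$ to be a universal constant. There is strong evidence that $C=1$ cannot be achieved in polynomial time, even for Gaussian inputs and $\eta=0$~\cite{DKPZ21,DKR23}. In that setting, Wang, Zarifis, Diakonikolas, and Diakonikolas~\cite{WZDD25} gave the first efficient algorithm with $C=O(1)$. Their analysis is built on Gaussian smoothing, and their sample size is far above the roughly $dB^2/\eps$ examples that suffice without computational constraints. This suggests the following question:
\begin{center}
\emph{Can a constant-factor approximation be computed efficiently at the optimal sample size,\\ even when the inputs are heavy-tailed and partly corrupted?}
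\end{center}
We show that it can, assuming only that the input distribution is \emph{spherical}, meaning invariant under orthogonal transformations.

\begin{theorem}[Robustly Learning Monotone SIMs]\label{thm:intro}
There are a universal constant $C$ and an algorithm with the following guarantee. Let $\D$ have any spherical $\x$-marginal and let $0<\eps\le B^2$. Given an $\eta$-corrupted sample of size
\[
N=O\Big(\frac{dB^2}{\eps}\log\frac{2B^2}{\eps}\Big),
\]
the algorithm runs in time $\wt O(Nd)$ and returns a monotone SIM $\wh f$ such that $\Ltwo(\wh f)\le C(\opt+B^2\eta)+\eps$ with probability at least $99\%$.
\end{theorem}

The algorithm needs no knowledge of $\opt$, $\eta$, or the law of $\|\x\|_2$. Spherical distributions include the Gaussian and all its scale mixtures, the multivariate Cauchy and Student distributions, and singular distributions such as mixtures of concentric spheres. Normalizing $\x$ does not reduce this case to the Gaussian one, because it destroys the single-index structure already for a biased halfspace.

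Truncation extends Theorem~\ref{thm:intro} to the Lipschitz and bounded-moment activations treated in~\cite{WZDD25} (Corollary~\ref{cor:unbounded}). For both classes the resulting sample size is optimal up to logarithmic factors, and the term $B^2\eta$ is necessary (Proposition~\ref{prop:lower}). Theorem~\ref{thm:elliptical} treats centered elliptical distributions of unknown shape. We have not tried to optimize $C$.

\medskip
\noindent\textbf{Comparison to Prior Work}
The closest result is the main theorem of~\cite{WZDD25}. For activations with $\|\sigma\|_{L_\infty}\le B$ and $\|\sigma'\|_{L_2}\le L$, the two guarantees compare as follows.
\begin{center}
\begin{tabular}{lllll}
\hline
 & Marginal & Noise & Samples $N$ & Time\\
\hline
\cite{WZDD25} & Gaussian & labels & $\wt O(d^2B^{12}L^8/\eps^{10})$ & $\mathrm{poly}(N,d)$\\
Theorem~\ref{thm:intro} & any spherical & labels and inputs & $\wt O(dB^2/\eps)$ & $\wt O(Nd)$\\
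\hline
\end{tabular}
\end{center}
Earlier SIM learners had error of order $\sqrt{\opt}$~\cite{GGKS23} or required a lower bound on the slope of $\sigma$~\cite{ZWDD24}. The case of a known monotone activation and Gaussian inputs was solved in~\cite{ZWDD25}. Parameter recovery in SIMs from corrupted samples is studied in~\cite{DCB26}.

Halfspaces are a special case of our problem. Constant-factor learners that tolerate corrupted inputs were known for homogeneous halfspaces~\cite{ABL17,She21} and for general halfspaces under the Gaussian~\cite{DKS18}. Recent work on classification with label noise gives a constant factor for general halfspaces under log-concave marginals~\cite{Zhe26}, and factors close to one for multi-index models at a higher computational cost~\cite{DKM26,DIKM26}. The log-concave and spherical families are incomparable. To our knowledge, a polynomial-time constant-factor learner for all spherical marginals is new even for general halfspaces.

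\subsection{Technical Overview}

Let $\sigma(\w^*\cdot\x)$ be the target, let $\w$ be the current unit vector, and put $z=\w\cdot\x$ and $z^*=\w^*\cdot\x$. As in~\cite{DKTZ22,ZWDD25,WZDD25}, we rotate $\w$ toward $\w^*$ with step sizes governed by a decreasing upper bound on the angle. The main task is to estimate the unit vector $\bv\perp\w$ that points toward $\w^*$.

\paragraph{An Activation from Sorting}
Since $z$ and $z^*$ have the same law, the labels are distributed approximately as $\sigma(z)$, however bad $\w$ may be. We therefore match the sorted projections to the sorted labels. This is the one-dimensional optimal transport map, and related ideas underlie uncoupled isotonic regression~\cite{RW19}. A direct bound on its sampling error would cost $1/\eps^2$ samples. The reflection that exchanges $\w$ and $\w^*$ gives more: the error is a small fraction of the \emph{current} loss. The resulting function $u$ can then stand in for $\sigma$.

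\paragraph{Outward Errors and Spherical Caps}
Consider a threshold $t>0$ and the points with $z<t\le z^*$. Fix $z$ and the length of $\x^{\perp\w}$. The direction of $\x^{\perp\w}$ is then uniform on a spherical cap centered at $\bv$, and this cap is at most a hemisphere. The same holds, with a change of sign, for $z^*<t\le z$ and $t\le0$. By the reflection symmetry, these \emph{outward} errors carry a constant fraction of the loss. The height of each cap can be computed up to a factor of two. Rescaling by it yields a random vector with mean $\Omega(1)\,\bv$ and bounded second moment, regardless of the radial law. Thresholds far in the tail need no separate treatment.

\paragraph{One Robust Mean Estimation Problem}
We sample outward errors in proportion to their squared size. While the current loss is well above $\opt+B^2\eta+\eps$, label noise, corruption, and sampling error together change the probability of every halfspace by only a small constant. Closeness on halfspaces is a familiar notion in robust statistics~\cite{ZJS22}. A minimax and Gaussian rounding argument in the style of~\cite{SCV18,DL22,DKP20} converts it to closeness in total variation to a distribution with bounded covariance. The estimator of~\cite{DHL19} then recovers $\bv$. The use of outlier removal within an iterative learner goes back to~\cite{KLS09,ABL17}.

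\section{Notation and Preliminaries}

\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\theta(\cdot,\cdot)$ for the angle between two vectors, and $\x^{\perp\w}=\x-(\w\cdot\x)\w$ for a unit vector $\w$. The $\x$-marginal of $\D$ is $P$, and $\|f\|_{L_2}^2=\E_P[f^2]$. The symbols $\wh P$, $\wh{\mathbf E}$, and $\|\cdot\|_N$ denote probability, expectation, and $L_2$ norm with respect to the observed, corrupted sample. Monotone means non-decreasing, which loses nothing because $\w$ may be negated. We assume $d\ge2$, as only two directions exist when $d=1$. Running times count operations on real numbers, and $\wt O$ hides polylogarithmic factors, including those in the inverse failure probability $1/\delta$.

Throughout, $\gamma>0$ is a sufficiently small universal constant. The constants hidden in expressions such as $O(\gamma)$ and $O(\sqrt\gamma)$ do not depend on $\gamma$.

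\paragraph{Normalization}
Fix a comparator $f^*(\x)=\sigma(\w^*\cdot\x)$, where $\|\w^*\|_2=1$ and $\sigma:\R\to[-B,B]$ is monotone. Clipping the labels to $[-B,B]$ does not increase $\Ltwo(f^*)$. In the algorithms and their analysis we clip and then rescale, so that labels and activations take values in $[0,1]$. In these units, set
\[
\alpha_0=c\,\eps/B^2,\qquad \alpha=\alpha_0+\eta,\qquad \Delta=\Ltwo(f^*)+\alpha,\qquad D(\w)=\|\sigma(\w\cdot\x)-f^*\|_{L_2}^2,
\]
where the constant $c>0$ is sufficiently small in terms of $\gamma$. For $p,q\in[0,1]$ we will use the identity
\begin{equation}\label{eq:layer}
(p-q)^2=2\iint_{0<a<b<1}\big(\ind\{p\le a,\ q>b\}+\ind\{q\le a,\ p>b\}\big)\,da\,db .
\end{equation}

\subsection{Spherical Distributions}

Let $P$ be spherical and let $\w$ be a unit vector with $\theta=\theta(\w,\w^*)\in(0,\pi)$. Define
\[
z=\w\cdot\x,\qquad z^*=\w^*\cdot\x,\qquad \rho=\frac{\|\x^{\perp\w}\|_2}{\sqrt{d-1}},\qquad \bv=\frac{(\w^*)^{\perp\w}}{\sin\theta}.
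\]
We can write $\x^{\perp\w}=\rho\bxi$, where $\bxi$ is uniform on the sphere of radius $\sqrt{d-1}$ in $\w^\perp$ and is independent of $(z,\rho)$. Thus
\begin{equation}\label{eq:zstar}
z^*=z\cos\theta+\rho\,(\bv\cdot\bxi)\sin\theta .
\end{equation}
The reflection exchanging $\w$ and $\w^*$ preserves $P$, so the pair $(z,z^*)$ is exchangeable.

\begin{lemma}[Spherical Caps]\label{lem:cap}
Let $\bxi$ be uniform on the sphere of radius $\sqrt m$ in $\R^m$, let $\bv$ be a unit vector, and let $\lambda\ge0$. Let $\mathcal C$ be either $\{\bv\cdot\bxi>\lambda\}$ or $\{\bv\cdot\bxi\ge\lambda\}$, and assume $\pr[\mathcal C]>0$. Then $\E[\bxi\mid\mathcal C]=c_\lambda\bv$ with $c_\lambda\ge(1+\lambda)/3$, and $\E[\bxi\bxi^\top\mid\mathcal C]\preceq2(1+\lambda)^2\I$.
\end{lemma}
\begin{proof}
By symmetry, the conditional mean is parallel to $\bv$, and the conditional second moment matrix acts on $\bv^\perp$ as a scalar. For $m\ge2$ that scalar is at most $m/(m-1)\le2$. Let $S=\bv\cdot\bxi$. Since $\E S^2=1$ and $\E S^4\le3$, H\"older's inequality gives $\E|S|\ge1/\sqrt3$. Hence $\E[S\mid\mathcal C]\ge\max\{\lambda,1/\sqrt3\}\ge(1+\lambda)/3$.

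If $m\le2$, then $S^2\le2$. If $m\ge3$, the density of $S$ is proportional to $(1-s^2/m)^{(m-3)/2}$, so it is log-concave, as is $G(s)=\pr[S>s]$. It follows that $G(\lambda+s)/G(\lambda)\le G(s)/G(0)$ for $s\ge0$. Therefore $\E[(S-\lambda)^2\mid\mathcal C]\le1$ and $\E[S^2\mid\mathcal C]\le(1+\lambda)^2$.
\end{proof}

\begin{lemma}[Error Bound]\label{lem:angle}
For every unit vector $\w$, we have $D(\w)\le\theta(\w,\w^*)/\pi$.
\end{lemma}
\begin{proof}
Project $\x$ onto a plane containing $\w$ and $\w^*$, and condition on the length of the projection. The events $\{\sigma(z)>a\}$ and $\{\sigma(z^*)>a\}$ become arcs that differ by a rotation through $\theta$. Their symmetric difference has probability at most $\theta/\pi$. Integrating over $a\in[0,1]$ gives $D(\w)\le\E|\sigma(z)-\sigma(z^*)|\le\theta/\pi$.
\end{proof}

\subsection{Corrupted Samples}

Let $\mathcal R$ consist of all intersections of at most three sets of the form
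\[
\{\x:\bp\cdot\x+q>q'\|\x^{\perp\w}\|_2\}\qquad\text{or}\qquad\{\x:\bp\cdot\x+q\ge q'\|\x^{\perp\w}\|_2\},
\]
where $\bp\in\R^d$, $q,q'\in\R$, and $\|\w\|_2=1$. Membership in one such set is determined by the signs of $\bp\cdot\x+q$, of $q'$, and of $(\bp\cdot\x+q)^2-q'^2(\|\x\|_2^2-(\w\cdot\x)^2)$. A class defined by a constant number of constant-degree polynomial inequalities in $k$ parameters has VC dimension $O(k)$~\cite{GJ95}. Hence $\mathcal R$ has VC dimension $O(d)$.

\begin{fact}[\cite{LLS01,HS11}]\label{fact:vc}
Consider a class of VC dimension $V$, and let $\gamma,\alpha_0,\delta\in(0,1/2)$. With probability $1-\delta$, an i.i.d.\ sample of size $O((V\log(1/\alpha_0)+\log(1/\delta))/(\gamma^2\alpha_0))$ estimates the probability $P(R)$ of every set $R$ in the class to within $\gamma\max\{P(R),\alpha_0\}$.
\end{fact}

Call the observed sample \emph{good} if
\begin{equation}\label{eq:good}
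|\wh P(R)-P(R)|\le\gamma P(R)+\alpha\ \text{ for all }R\in\mathcal R,\qquad\text{and}\qquad\|y-f^*\|_N^2\le2\Delta .
\end{equation}

\begin{lemma}\label{lem:good}
An $\eta$-corrupted sample of size $O((d\log(1/\alpha_0)+\log(1/\delta))/(\gamma^2\alpha_0))$ is good with probability at least $1-\delta/4$. On a good sample, any two monotone SIMs $f,f'$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:norms}
\big|\,\|f-f'\|_N^2-\|f-f'\|_{L_2}^2\,\big|\le\gamma\|f-f'\|_{L_2}^2+2\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Before corruption, Fact~\ref{fact:vc} gives the first condition with $\alpha_0$ in place of $\alpha$. A Chernoff bound shows that the empirical loss of $f^*$ is at most $2(\Ltwo(f^*)+\alpha_0)$, except with probability $e^{-N\alpha_0/3}$. Corruption changes the average of any $[0,1]$-valued function by at most $\eta$. This proves the first claim. For the second, apply~\eqref{eq:layer} to $f(\x)$ and $f'(\x)$. Each event in the integrand is an intersection of two halfspaces (possibly trivial), so it lies in $\mathcal R$.
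\end{proof}

The analysis uses the sample only through~\eqref{eq:good}. We may therefore reuse the same sample in every iteration.

\subsection{Robust Mean Estimation}

\begin{fact}[Theorem 1.1 in~\cite{DHL19}]\label{fact:dhl}
Let $\tau$ be sufficiently small. Given a $\tau$-corrupted sample of size $n$ from a distribution on $\R^d$ with covariance at most $\I$, one can estimate its mean in time $\wt O(nd)$ to within $O(\sqrt\tau)+\wt O(\sqrt{d/n})$, with probability at least $0.99$.
\end{fact}

\begin{corollary}\label{cor:mean}
There are a constant $\tau_0>0$ and an algorithm $\mathrm{RobustMean}$ that uses $\wt O(d)$ independent copies of a random vector $\Y$, runs in time $\wt O(d^2)$, and has the following property. If a random variable $h\in[0,1]$ satisfies $\E h\ge1-\tau_0$ and $\E[h\Y\Y^\top]\preceq200\,\I$, then with probability $1-\delta$ the output is within $1/200$ of $\E[h\Y]$.
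\end{corollary}
\begin{proof}
Reweight the law of $\Y$ by $h/\E h$. The new law has second moment at most $400\,\I$, mean within $20\tau_0$ of $\E[h\Y]$, and total variation distance at most $\tau_0$ from the law of $\Y$. By coupling and Markov's inequality, copies of $\Y$ form a $100\tau_0$-corrupted sample from it with probability $0.99$. For small $\tau_0$ and $n=\wt O(d)$, Fact~\ref{fact:dhl} thus estimates $\E[h\Y]$ to within $1/600$ with probability $0.98$. Repeat $O(\log(1/\delta))$ times, and return an estimate that lies within $2/600$ of more than half of the estimates. Runs that exceed the time bound are stopped, and the default output is zero.
\end{proof}

\section{Robustly Learning SIMs}

Algorithm~\ref{alg:main} produces logarithmically many directions and returns the one that admits the best fit. The class $\mathcal F$ in its last step consists of all monotone functions $\R\to[0,1]$. If a Lipschitz constant for $\sigma$ is supplied, we restrict $\mathcal F$ accordingly.

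\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B,\eps,\delta$, and a sample $\{(\x_i,y_i)\}_{i=1}^N$, normalized as in Section~\ref{sec:notation}.
\STATE Draw a uniformly random unit vector $\w_{\mathrm{ini}}$.
\STATE $\phi_0\gets\arccos(\delta/(10\sqrt d))$, \ $K\gets\lceil\log_{9/8}(10\sqrt d/(\delta\alpha_0))\rceil$.
\FOR{$\w^{(0)}\in\{\w_{\mathrm{ini}},-\w_{\mathrm{ini}}\}$}
\FOR{$k=0,\dots,K-1$}
\STATE $\g\gets\mathrm{Direction}[\w^{(k)},\phi_k]$ (Algorithm~\ref{alg:dir}), \ $\beta\gets(\sin\phi_k\cos\phi_k)/4$.
\STATE $\w^{(k+1)}\gets(\w^{(k)}+\beta\g)/\|\w^{(k)}+\beta\g\|_2$, \ $\phi_{k+1}\gets\phi_k-\beta/2$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the SIM $\wh f(\x)=\wh\sigma(\wh\w\cdot\x)$ minimizing $\|\wh f-y\|_N$ over all iterates $\wh\w$ and all $\wh\sigma\in\mathcal F$.
\end{algorithmic}
\end{algorithm}

The next three statements use the original scale of the labels.

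\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $\D$ have a spherical $\x$-marginal, let $0<\eps\le B^2$ and $0<\delta<1/2$, and fix a SIM $f^*(\x)=\sigma(\w^*\cdot\x)$ with $\|\w^*\|_2=1$ and $\sigma:\R\to[-B,B]$ monotone. Given an $\eta$-corrupted sample of size
\[
N\ge\frac{CB^2}{\eps}\Big(d\log\frac{2B^2}{\eps}+\log\frac1\delta\Big),
\]
Algorithm~\ref{alg:main} runs in time $\wt O(Nd)$ and returns a unit vector $\wh\w$ and a monotone $\wh\sigma:\R\to[-B,B]$. With probability at least $1-\delta$, both $\|\wh f-f^*\|_{L_2}^2$ and $\Ltwo(\wh f)$ are at most $C(\Ltwo(f^*)+B^2\eta)+\eps$. If a Lipschitz constant for $\sigma$ is supplied, then $\wh\sigma$ satisfies the same bound.
\end{theorem}

\begin{corollary}\label{cor:unbounded}
Let $f^*(\x)=\sigma(\w^*\cdot\x)$ with $\sigma$ monotone. In each of the following cases, one can find a monotone SIM with loss $O(\Ltwo(f^*)+\eps)$, with high probability, from $N=\wt O(dB^2/\eps)$ samples in time $\wt O(Nd)$. This holds for every corruption rate $\eta\le\eps/B^2$.
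\begin{enumerate}
\item The marginal is spherical, $\E|f^*|^{2+\zeta}\le B_\sigma$, and $B=(B_\sigma/\eps)^{1/\zeta}$.
\item The marginal is standard Gaussian, $\sigma$ is $L$-Lipschitz with $\sigma(0)=0$, $\|\w^*\|_2\le W$, and $B=LW\sqrt{2\log(2+L^2W^2/\eps)}$. The output is $LW$-Lipschitz.
\item The marginal is spherical and $f^*$ is within squared $L_2$ distance $\eps$ of a function bounded by $B$. This covers the class $\mathcal H_\eps(B,L)$ of~\cite{WZDD25} for every $L$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Elliptical Marginals]\label{thm:elliptical}
Let $d\ge3$ and $\x=\Sig^{1/2}\bar\x$, where $\bar\x$ is spherical with no atom at the origin, and $\Sig\succ0$ is unknown with condition number at most $\chi$. For $\eta=0$, the error and sample bounds of Theorem~\ref{thm:main} can be achieved by a monotone SIM computed in time $\mathrm{poly}(N,\log\chi)$. The same holds for $\eta>0$, given $O((d+\log(1/\delta))B^2/\eps)$ additional uncorrupted unlabeled examples.
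\end{theorem}

For labels in $\{\pm1\}$, the function $\mathrm{sign}(\wh f)$ is a halfspace (possibly constant) with classification error at most $\Ltwo(\wh f)$. The theorems therefore also give proper learners for general halfspaces, with classification error $O(\opt+\eta)+\eps$.

Section~\ref{sec:rank} analyzes the activation obtained by sorting, Section~\ref{sec:dir} analyzes the direction subroutine, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Corollary~\ref{cor:unbounded} and Theorem~\ref{thm:elliptical} are proved in Appendix~\ref{app:omitted}.

\subsection{The Rank-Matched Activation}\label{sec:rank}

Given a unit vector $\w$, sort the projections $z_i=\w\cdot\x_i$ as $z_{(1)}\le\dots\le z_{(N)}$. Separately, sort the labels as $y_{(1)}\le\dots\le y_{(N)}$. Let $u(z_{(i)})$ be the average of $y_{(j)}$ over all $j$ with $z_{(j)}=z_{(i)}$. Extend $u$ to a right-continuous step function that is constant on $(-\infty,z_{(1)}]$. We call this monotone function the \emph{rank-matched activation} of $\w$. Although it is built from $\w$, it fits the labels well when used with $\w^*$.

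\begin{lemma}[Rank Matching]\label{lem:rank}
Suppose the sample is good and $D=D(\w)\ge\Delta/\gamma$. Then
\[
\|y-u(z^*)\|_N\le9\sqrt{\gamma D}\qquad\text{and}\qquad\|u(z^*)-u(z)\|_{L_2}^2\ge D/2 .
\]
\end{lemma}
\begin{proof}
Let $F=\sigma(z)$ and $F^*=\sigma(z^*)$, with sorted sample values $F_{(i)}=\sigma(z_{(i)})$ and $F^*_{(i)}$. For $a<b$, put $R=\{F\le a,F^*>b\}$ and $R'=\{F^*\le a,F>b\}$. Exchangeability gives $P(R)=P(R')$. The fraction of indices $i$ with $F_{(i)}\le a$ and $F^*_{(i)}>b$ is the positive part of
\begin{align*}
\wh P(F^*>b)-\wh P(F>a)&=\wh P(R)-\wh P(F>a,\ F^*\le b)\\
&\le\wh P(R)-\wh P(R')\le2\gamma P(R)+2\alpha .
\end{align*}
The same bound holds with $F$ and $F^*$ exchanged. Integrating with~\eqref{eq:layer} gives
\[
\frac1N\sum_i(F_{(i)}-F^*_{(i)})^2\le2\gamma D+4\alpha\le6\gamma D .
\]
Sorting two sequences does not increase their Euclidean distance, so $\frac1N\sum_i(y_{(i)}-F^*_{(i)})^2\le2\Delta\le2\gamma D$. Since $F$ is constant on each group of tied projections, Jensen's inequality yields
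\[
\|u(z)-\sigma(z)\|_N^2\le\frac1N\sum_i(y_{(i)}-F_{(i)})^2\le16\gamma D .
\]
Now use~\eqref{eq:norms} and the fact that $z$ and $z^*$ have the same law:
\[
\|u(z^*)-\sigma(z^*)\|_{L_2}^2=\|u(z)-\sigma(z)\|_{L_2}^2\le36\gamma D .
\]
Thus $\|u(z^*)-u(z)\|_{L_2}\ge(1-12\sqrt\gamma)\sqrt D$, which proves the second claim. Another application of~\eqref{eq:norms} gives $\|u(z^*)-f^*\|_N^2\le56\gamma D$. Together with $\|y-f^*\|_N^2\le2\gamma D$, this proves the first.
\end{proof}

\subsection{The Direction Subroutine}\label{sec:dir}

Fix $\w$, its rank-matched activation $u$, and an angle $\phi\in(0,\pi/2)$. Put $u^+(z)=u(\max\{z,0\})$ and $u^-(z)=u(\min\{z,0\})$. The \emph{outward residual} of a label $y$ is its signed distance from the interval with endpoints $u(0)$ and $u(z)$:
\[
r(z,y)=(y-u^+(z))_+-(u^-(z)-y)_+ .
\]
We spread its square over the levels $a$ that the label crosses, by defining
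\[
\omega(z,y,a)=2|r(z,a)|\cdot\ind\{u^+(z)<a\le y\ \text{ or }\ y<a\le u^-(z)\}.
\]
Then $\int_0^1\omega(z,y,a)\,da=r(z,y)^2$.

To each level $a$ associate the threshold $t=t(a)=\inf\{z':u(z')\ge a\}\in[-\infty,\infty]$. By right-continuity, $u(z')\ge a$ if and only if $z'\ge t$. Let $s=1$ if $t>0$, and let $s=-1$ otherwise. Define
\begin{equation}\label{eq:Y}
\Y(\x,a)=\frac{s\,\x^{\perp\w}}{\rho+\ell_\phi},\qquad\text{where}\quad\ell_\phi=|t-z|\cot\phi+|t|\tan(\phi/2).
\end{equation}
We set $\Y(\x,a)=\mathbf 0$ if the denominator is zero or infinite.

\begin{algorithm}[h]
\caption{Direction}\label{alg:dir}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a unit vector $\w$, an angle $\phi$, and the sample.
\STATE Compute $u$ and the residuals $r_i=r(z_i,y_i)$. If all $r_i$ vanish, return $\mathbf 0$.
\STATE Define a random vector $\Y$ as follows. Pick $i$ with probability proportional to $r_i^2$, pick $U$ uniformly in $[0,1]$, put $a=y_i-(1-\sqrt U)r_i$, and let $\Y=\Y(\x_i,a)$.
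\STATE Run $\mathrm{RobustMean}$ on copies of $\Y$ with failure probability $\delta/(4K)$, obtaining $\wh\bmu$.
\STATE \textbf{Return} $\g=\wh\bmu/\|\wh\bmu\|_2$, or $\mathbf 0$ if $\wh\bmu=\mathbf 0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Alignment]\label{prop:align}
Suppose the sample is good, $D(\w)\ge\Delta/\gamma$, and $\theta=\theta(\w,\w^*)$ satisfies $\theta\le\phi$ and $\tan\theta\ge\frac12\tan\phi$. With probability at least $1-\delta/(4K)$, Algorithm~\ref{alg:dir} returns $\g$ with $\|\g-\bv\|_2\le1/8$.
\end{proposition}

\subsubsection{Technical Machinery for Proposition~\ref{prop:align}}

In Lemmas~\ref{lem:mass}--\ref{lem:compare} we assume the hypotheses of the proposition and write $D=D(\w)$. The pair $(i,a)$ in Algorithm~\ref{alg:dir} has density proportional to $\omega(z_i,y_i,a)$. We compare $\Y$ with an ideal vector $\Y^*=\Y(\x,a)$, for which $(\x,a)$ has law
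\[
\frac1Z\,\omega(z,u(z^*),a)\,dP(\x)\,da,\qquad Z=\|r(z,u(z^*))\|_{L_2}^2 .
\]
We first check that outward errors carry a constant fraction of the loss.

\begin{lemma}\label{lem:mass}
We have $Z\ge D/8$.
\end{lemma}
\begin{proof}
We claim that $|u(z^*)-u(z)|=|r(z,u(z^*))|+|r(z^*,u(z))|$. If $z$ and $z^*$ lie on the same side of zero, one term on the right equals the left side and the other vanishes. Otherwise the two terms are $|u(z^*)-u(0)|$ and $|u(z)-u(0)|$. By exchangeability, both terms have $L_2$ norm $\sqrt Z$. Lemma~\ref{lem:rank} now gives $4Z\ge D/2$.
\end{proof}

\begin{lemma}\label{lem:ideal}
We have $\E\Y^*=c_*\bv$ for some $c_*\ge1/6$, and $\E[\Y^*\Y^{*\top}]\preceq8\,\I$.
\end{lemma}
\begin{proof}
The indicator in $\omega(z,u(z^*),a)$ equals one exactly when
\begin{equation}\label{eq:cross}
t>0\ \text{ and }\ z<t\le z^*,\qquad\text{or}\qquad t\le0\ \text{ and }\ z^*<t\le z .
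\end{equation}
In either case $t$ is finite, $st=|t|$, and $s(t-z)=|t-z|$. Hence, for every $\psi\in(0,\pi/2)$,
\begin{equation}\label{eq:affine}
s(t-z\cos\psi)=|t-z|\cos\psi+|t|(1-\cos\psi)=\ell_\psi\sin\psi .
\end{equation}
Condition~\eqref{eq:cross} excludes $\x=\mathbf 0$, so $\rho>0$ almost surely under the ideal law.

Condition on $(z,\rho,a)$. This fixes the factor $|r(z,a)|$ in the density. By~\eqref{eq:zstar} and~\eqref{eq:affine},
\[
s(z^*-t)=\big(\rho\,\bv\cdot(s\bxi)-\ell_\theta\big)\sin\theta .
\]
So $s\bxi$ is conditionally uniform on a cap as in Lemma~\ref{lem:cap}, with $\lambda=\ell_\theta/\rho\ge0$.

Our hypotheses give $\cot\phi\le\cot\theta\le2\cot\phi$. Since $\tan(\psi/2)=\tan\psi/(1+\sec\psi)$, they also give $\frac12\tan(\phi/2)\le\tan(\theta/2)\le\tan(\phi/2)$. Therefore
\[
\Y^*=\frac{s\bxi}{1+\ell_\phi/\rho},\qquad\text{with}\quad\frac12\le\frac{1+\lambda}{1+\ell_\phi/\rho}\le2 .
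\]
Lemma~\ref{lem:cap} proves both claims conditionally on $(z,\rho,a)$. Averaging completes the proof.
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\frac1N\sum_ir_i^2\ge D/16$. Moreover, for all $\e\in\R^d$ and $q\in\R$,
\[
\big|\pr[\e\cdot\Y>q]-\pr[\e\cdot\Y^*>q]\big|=O(\sqrt\gamma).
\]
\end{lemma}
\begin{proof}
Write $\wt y=u(z^*)$ and
\[
\Phi(\x,y)=\int_0^1\omega(z,y,a)\,\ind\{\e\cdot\Y(\x,a)>q\}\,da .
\]
We compare $\wh{\mathbf E}\,\Phi(\x,y)$ with $\E_P\Phi(\x,\wt y)$ in two steps.

\emph{Changing the inputs.} From the definitions,
\[
\omega(z,\wt y,a)=
\begin{cases}
2\int_{u(0)}^a\ind\{u(z)\le b,\ u(z^*)\ge a\}\,db,& a>u(0),\\[2pt]
2\int_a^{u(0)}\ind\{u(z)\ge b,\ u(z^*)<a\}\,db,& a\le u(0).
\end{cases}
\]
For fixed $a\ne b$, the event in the integrand is an intersection of two halfspaces on which~\eqref{eq:cross} holds. There $\ell_\phi$ agrees with an affine function of $\x$, by~\eqref{eq:affine}. Also $\rho+\ell_\phi>0$, since otherwise $\x=\mathbf 0$. The condition $\e\cdot\Y(\x,a)>q$ therefore becomes
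\[
s\,\e^{\perp\w}\cdot\x-q\,\ell_\phi>q\rho .
\]
Imposing it gives a set $R_{a,b}\in\mathcal R$. Thus $\Phi(\x,\wt y)=2\iint\ind\{\x\in R_{a,b}\}\,da\,db$ over a region of area at most $1/2$. By~\eqref{eq:good} and $\alpha\le\gamma D\le8\gamma Z$,
\begin{equation}\label{eq:inputs}
\big|\wh{\mathbf E}\,\Phi(\x,\wt y)-\E_P\Phi(\x,\wt y)\big|\le\gamma Z+\alpha\le9\gamma Z .
\end{equation}
Taking $\e=\mathbf 0$ and $q=-1$ shows, in particular, that $\|r(z,\wt y)\|_N^2\le2Z$.

\emph{Changing the labels.} The weights $\omega(z,y,a)$ and $\omega(z,\wt y,a)$ differ only when $a$ lies between $y$ and $\wt y$. For such $a$, the difference is at most $2(|r(z,\wt y)|+|y-\wt y|)$, because $r(z,\cdot)$ is $1$-Lipschitz. By Cauchy--Schwarz and Lemmas~\ref{lem:rank} and~\ref{lem:mass},
\begin{equation}\label{eq:labels}
\wh{\mathbf E}\,|\Phi(\x,y)-\Phi(\x,\wt y)|\le2\|y-\wt y\|_N\big(\|r(z,\wt y)\|_N+\|y-\wt y\|_N\big)=O(\sqrt\gamma)Z .
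\end{equation}

Let $\wh Z=\frac1N\sum_ir_i^2$. For $\e=\mathbf 0$ and $q=-1$, the bounds~\eqref{eq:inputs} and~\eqref{eq:labels} give $|\wh Z-Z|=O(\sqrt\gamma)Z$, so $\wh Z\ge D/16$. In general they give
\[
\big|\wh Z\pr[\e\cdot\Y>q]-Z\pr[\e\cdot\Y^*>q]\big|=O(\sqrt\gamma)Z .
\]
Dividing by $Z$ finishes the proof.
\end{proof}

Lemma~\ref{lem:compare} allows different outliers in different directions. The next lemma provides one reweighting that works in all directions. Its proof adapts the minimax and Gaussian rounding arguments of~\cite{SCV18,DL22,DKP20}.

\begin{lemma}\label{lem:reweight}
Let $\Y$ be a random vector with finite support, let $\E[\Y^*\Y^{*\top}]\preceq\I$, and let $\tau>0$. Suppose that $|\pr[\e\cdot\Y>q]-\pr[\e\cdot\Y^*>q]|\le\tau$ for all $\e$ and $q$. Then some $h=h(\Y)\in[0,1]$ satisfies
\[
\E h\ge1-10\tau,\qquad\E[h\Y\Y^\top]\preceq10\,\I,\qquad\|\E[h\Y]-\E\Y^*\|_2\le23\sqrt\tau .
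\]
\end{lemma}
\begin{proof}
For every $\e\in\R^d$,
\[
\E\min\{(\e\cdot\Y)^2,1/\tau\}=\int_0^{1/\tau}\pr[(\e\cdot\Y)^2>q]\,dq\le\|\e\|_2^2+2 .
\]
Let $\Q\succeq0$ have trace one, and average over an independent $\e\sim\mathcal N(\mathbf 0,\Q)$. Given $\Y$, we have $(\e\cdot\Y)^2\ge\Y^\top\Q\Y$ with probability at least $0.3$. Consequently
\[
\min_h\E\big[h\,\Y^\top\Q\Y+(1-h)/\tau\big]=\E\min\{\Y^\top\Q\Y,1/\tau\}\le10 .
\]
The expectation on the left is affine in each of $h$ and $\Q$, and both range over compact convex sets. By the minimax theorem, a single $h$ satisfies $\|\E[h\Y\Y^\top]\|_2+\E[1-h]/\tau\le10$. This gives the first two claims.

Fix a unit vector $\e$, put $X=\e\cdot\Y$ and $X^*=\e\cdot\Y^*$, and let $T$ denote clipping to $[-\tau^{-1/2},\tau^{-1/2}]$. Integrating tail probabilities gives $|\E T(X)-\E T(X^*)|\le2\sqrt\tau$. Since $|q-T(q)|\le\sqrt\tau\,q^2$, we have
\[
\E|X^*-T(X^*)|\le\sqrt\tau\qquad\text{and}\qquad\E[h|X-T(X)|]\le10\sqrt\tau .
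\]
Finally, $\E[(1-h)|T(X)|]\le10\sqrt\tau$. Adding these four bounds gives $|\E[hX]-\E X^*|\le23\sqrt\tau$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:align}}

The threshold $t(a)$ takes finitely many values, so $\Y$ has finite support. By Lemmas~\ref{lem:ideal} and~\ref{lem:compare}, we may apply Lemma~\ref{lem:reweight} to $\Y/\sqrt8$ and $\Y^*/\sqrt8$ with $\tau=O(\sqrt\gamma)$. We obtain $h\in[0,1]$ such that
\begin{equation}\label{eq:h}
\E h\ge1-O(\sqrt\gamma),\qquad\E[h\Y\Y^\top]\preceq80\,\I,\qquad\|\E[h\Y]-c_*\bv\|_2=O(\gamma^{1/4}).
\end{equation}
For small $\gamma$, Corollary~\ref{cor:mean} gives $\|\wh\bmu-c_*\bv\|_2\le1/100$ with the stated probability. Since $c_*\ge1/6$, it follows that $\|\g-\bv\|_2\le2\|\wh\bmu-c_*\bv\|_2/c_*\le1/8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Proposition~\ref{prop:align} applies when $\phi$ is a fairly tight bound on the angle. When the bound is loose, an arbitrary step does no harm.

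\begin{lemma}\label{lem:step}
Let $\w$ be a unit vector with $\theta=\theta(\w,\w^*)\le\phi$, where $0<\phi<\pi/2$. Put $\beta=(\sin\phi\cos\phi)/4$ and $\phi'=\phi-\beta/2$, and let $\|\g\|_2\le5/4$. If $\tan\theta<\frac12\tan\phi$ or $\|\g-\bv\|_2\le1/4$, then $\theta(\w+\beta\g,\w^*)\le\phi'$. Moreover, $0<\tan\phi'\le\frac89\tan\phi$.
\end{lemma}
\begin{proof}
Note that $\beta\le1/8$. Adding a vector of length $q\le5/32$ to a vector of length at least one changes its direction by at most $\arcsin q\le1.01q$.

If $\tan\theta<\frac12\tan\phi$, then
\[
\phi-\theta\ge\int_{(\tan\phi)/2}^{\tan\phi}\frac{dq}{1+q^2}\ge\frac{\sin\phi\cos\phi}{2}=2\beta .
\]
The step changes the angle by at most $3\beta/2$, so the new angle is at most $\phi'$.

Otherwise $\theta\ge\phi/2\ge\beta$, by concavity of $\arctan$. The vector $\w+\beta\bv$ makes angle $\theta-\arctan\beta\le\phi-0.99\beta$ with $\w^*$. Replacing $\bv$ by $\g$ adds at most $1.01\beta/4$, and the total is again at most $\phi'$.

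Finally, $\phi'>0$, and the subtraction formula together with $\tan(\beta/2)\ge\beta/2$ gives
\[
\tan\phi'\le\frac{\tan\phi-\beta/2}{1+(\beta/2)\tan\phi}=\frac{7+\sin^2\phi}{8+\sin^2\phi}\,\tan\phi\le\frac89\tan\phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, the sample is good except with probability $\delta/4$. A uniformly random unit vector satisfies $\pr[|\w_{\mathrm{ini}}\cdot\w^*|\le q]\le q\sqrt d$. So, except with probability $\delta/8$, one of the two runs starts with $\w^{(0)}\cdot\w^*\ge\delta/(8\sqrt d)$, and hence with $\theta(\w^{(0)},\w^*)\le\phi_0$. Consider this run. Except with probability $\delta/4$, every call to Algorithm~\ref{alg:dir} that meets the hypotheses of Proposition~\ref{prop:align} succeeds. Assume that none of these failures occurs.

We claim that some iterate $\w$ has $D(\w)<\Delta/\gamma$. If not, Proposition~\ref{prop:align} and Lemma~\ref{lem:step} show by induction that $\theta(\w^{(k)},\w^*)\le\phi_k$ for all $k\le K$. By Lemma~\ref{lem:angle},
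\[
D(\w^{(K)})\le\tan\phi_K\le(8/9)^K\cdot10\sqrt d/\delta\le\alpha_0<\Delta/\gamma ,
\]
a contradiction.

For this iterate, $\sigma(\w\cdot\x)$ is a candidate in the final minimization. By~\eqref{eq:good} and~\eqref{eq:norms},
\[
\|\wh f-f^*\|_N\le\|\wh f-y\|_N+\|y-f^*\|_N\le\|\sigma(\w\cdot\x)-f^*\|_N+2\|y-f^*\|_N=O(\sqrt{\Delta/\gamma}).
\]
Applying~\eqref{eq:norms} once more gives $\|\wh f-f^*\|_{L_2}^2=O(\Delta/\gamma)$. In the original units this reads
\[
\|\wh f-f^*\|_{L_2}^2=O\big((\Ltwo(f^*)+B^2\eta+c\eps)/\gamma\big).
\]
For the original, unclipped labels we also have $\Ltwo(\wh f)\le2\Ltwo(f^*)+2\|\wh f-f^*\|_{L_2}^2$. Both error bounds follow once $c$ is small enough.

It remains to bound the running time. Each of the $2K$ calls to Algorithm~\ref{alg:dir} takes $O(Nd+N\log N)$ time to project and sort, and $\wt O(d^2)$ time to draw the copies of $\Y$ and run $\mathrm{RobustMean}$. The last step solves $2K+2$ one-dimensional isotonic regression problems. Each takes $O(N\log N)$ time, or $O(N\log^2N)$ time with a Lipschitz constraint~\cite[Proposition 1]{HTY24}. We interpolate the fitted values linearly and extend them by constants. As $N\ge d$, the total time is $\wt O(Nd)$.
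\end{proof}

\section{Conclusions and Future Directions}

Spherical symmetry alone suffices for learning monotone SIMs to within a constant factor of the optimal loss. This can be done at nearly the optimal sample size and in nearly linear time, even if some inputs are corrupted. Our elliptical result assumes a known center and estimates the shape from uncorrupted inputs, and that step does not run in nearly linear time. It would be interesting to determine which of these restrictions can be removed at the same sample size. We also leave open the remaining logarithmic factor in the sample complexity and the best approximation ratio attainable in nearly linear time.

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section 3}\label{app:omitted}

\subsection{Proof of Corollary~\ref{cor:unbounded}}

Let $f_B$ be $f^*$ clipped to $[-B,B]$. It is a monotone SIM, and in each case $\|f^*-f_B\|_{L_2}^2\le\eps$.
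\begin{enumerate}
\item The squared distance is at most $\E[(f^*)^2\ind\{|f^*|>B\}]\le B_\sigma/B^\zeta=\eps$.
\item We have $|f^*|\le LW|G|$ for a standard Gaussian $G$, and $\E(|G|-q)_+^2\le e^{-q^2/2}$. Take $q=B/(LW)$.
\item Among functions bounded by $B$, the function $f_B$ is pointwise closest to $f^*$.
\end{enumerate}
Hence $\Ltwo(f_B)\le2\Ltwo(f^*)+2\eps$. If $\eps>B^2$, the zero function has the required loss. Otherwise, apply Theorem~\ref{thm:main} to $f_B$. In the second case we absorb $\|\w^*\|_2$ into the activation and supply the Lipschitz constant $LW$. \qed

\medskip
Under the Gaussian, the output can always be made Lipschitz, as it is in~\cite{WZDD25}. Indeed, averaging a monotone $\sigma:\R\to[-B,B]$ over the windows $[z,z+q]$ gives a monotone $(2B/q)$-Lipschitz activation within squared $L_2$ distance $4B^2q$. We may use it as the comparator, with $q=\eps/B^2$.

\subsection{Proof of Theorem~\ref{thm:elliptical}}

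We use the following consequence of the analysis of Tyler's shape estimator.

\begin{fact}[Theorems 1.1 and 1.2 in~\cite{LR25}]\label{fact:tyler}
Let $\x$ be as in Theorem~\ref{thm:elliptical}, with $\Sig$ scaled to have trace $d$, and let $\kappa>0$ be sufficiently small. Given $O((d+\log(1/\delta))/\kappa^2)$ independent copies of $\x$, Tyler's procedure finds, in $O(|\log\det\Sig|+d+\log(1/\kappa))$ iterations, a matrix $\wh\Sig$ such that $\|\I-\Sig^{1/2}\wh\Sig^{-1}\Sig^{1/2}\|_2\le\kappa$ with probability at least $1-\delta/4$.
\end{fact}

Apply this to a separate set of uncorrupted inputs, with $\kappa=\gamma\sqrt{\alpha_0}$. Since $|\log\det\Sig|\le d\log\chi$, the time is polynomial. Multiply the remaining inputs by $\wh\Sig^{-1/2}$ and run Algorithm~\ref{alg:main}. Monotone SIMs are preserved by invertible linear maps. By the polar decomposition, we may therefore assume that the algorithm sees
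\[
\x=\A\bar\x,\qquad\A=\A^\top,\qquad\|\A-\I\|_2\le\kappa,\qquad\bar\x\text{ spherical}.
\]
For a unit vector $\w$, put $b=\|\A\w\|_2$ and $\bar\w=\A\w/b$, and define $\bar\w^*$ in the same way. Barred quantities are computed from $\bar\w$, $\bar\w^*$, and the latent sample $(\A^{-1}\x_i,y_i)$. The latent sample is good except with probability $\delta/4$, and we assume that it is. We show that the iterates $\bar\w$ obey the spherical analysis.

\paragraph{The Direction}
Suppose that $\bar\w$ and $\phi$ satisfy the hypotheses of Proposition~\ref{prop:align} for the latent sample, and let $D=\bar D(\bar\w)$. Since $z=b\bar z$, we have $u(z)=\bar u(\bar z)$. The law of $(i,a)$ and the sign $s$ are thus the same for both samples, and $\ell_\phi=b\bar\ell_\phi$. Couple $\Y$ and $\bar\Y$ by using the same $(i,a)$. The vector $\A\bar\x^{\perp\bar\w}$ is orthogonal to $\w$, so
\begin{equation}\label{eq:perturb}
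\x^{\perp\w}=\A\bar\x^{\perp\bar\w}+\bar z\,\bp,\qquad\bp=\frac{((\A^2-\I)\w)^{\perp\w}}{b},\qquad\|\bp\|_2\le3\kappa .
\end{equation}

Let $\mathcal E=\{\sqrt{\alpha_0}\,|\bar z|>\bar\rho\}$. Under the spherical law, $\bar z/\bar\rho$ has Student's distribution with $d-1\ge2$ degrees of freedom. Its two-sided tail at $q$ is at most $3/q^2$. For $d\ge4$ this is Chebyshev's inequality, and for $d=3$ the tail equals $1-q/\sqrt{2+q^2}$. So $\mathcal E$ has probability at most $3\alpha_0$. It is a union of two disjoint sets in $\mathcal R$, so its empirical probability is at most $8\alpha\le8\gamma D$. As $r_i^2\le1$ and $\frac1N\sum_ir_i^2\ge D/16$, the sampled point lies in $\mathcal E$ with probability $O(\gamma)$.

Outside $\mathcal E$ we have $\|\bar z\bp\|_2\le3\gamma\bar\rho$. By~\eqref{eq:perturb}, $|\rho-\bar\rho|\le4\gamma\bar\rho$, and~\eqref{eq:Y} gives
\[
\Y=q\,\A\bar\Y+\e,\qquad|q-1|=O(\gamma),\qquad\|\e\|_2=O(\gamma),
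\]
for a random scalar $q$ and a random vector $\e$. If $\bar\rho=0$ or $t$ is infinite, then $\Y=\bar\Y=\mathbf 0$ and this holds trivially.

Let $h$ satisfy~\eqref{eq:h} for $\bar\Y$, and let $h'$ be $h$ times the indicator that the sampled point is outside $\mathcal E$. Then $\E h'\ge1-O(\sqrt\gamma)$ and $\E[h'\Y\Y^\top]\preceq200\,\I$. Cauchy--Schwarz, applied in each direction, gives $\|\E[h'\Y]-\E[h\bar\Y]\|_2=O(\sqrt\gamma)$. As in the proof of Proposition~\ref{prop:align}, Corollary~\ref{cor:mean} yields $\|\g-\bar\bv\|_2\le1/8$ with probability at least $1-\delta/(4K)$.

\paragraph{The Iteration}
The update $\w+\beta\g$ corresponds to the latent direction $\bar\w+\beta\bar\g$, where $\bar\g=\A\g/b$. We always have $\|\bar\g-\g\|_2\le2\kappa/(1-\kappa)\le1/8$, so Lemma~\ref{lem:step} applies to the latent iterates. For the initialization,
\[
|\bar\w_{\mathrm{ini}}\cdot\bar\w^*|=\frac{|\w_{\mathrm{ini}}\cdot\A\bar\w^*|}{\|\A\w_{\mathrm{ini}}\|_2}\ge\frac{1-\kappa}{1+\kappa}\cdot\frac{\delta}{8\sqrt d}\ge\cos\phi_0,
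\]
except with probability $\delta/8$. Finally, fitting over all monotone activations along $\w$ is the same as fitting along $\bar\w$ in the latent space. The proof of Theorem~\ref{thm:main} now applies to the latent sample, and the failure probabilities sum to less than $\delta$. \qed

\section{Lower Bounds}

The following bounds come from standard arguments and hold for all algorithms, efficient or not.

\begin{proposition}\label{prop:lower}
Let the marginal be standard Gaussian, let $d$ exceed a universal constant, and fix $C\ge1$ and $\zeta>0$. For sufficiently small $\eps$, a learner that achieves loss $C\cdot\opt+\eps$ with probability $2/3$ needs
\begin{enumerate}
\item $\Omega(dB^2/\eps)$ samples for monotone activations bounded by $B$;
\item $\wt\Omega(dB_\sigma^{2/\zeta}/\eps^{1+2/\zeta})$ samples for the first class in Corollary~\ref{cor:unbounded};
\item $\wt\Omega(dL^2W^2/\eps)$ samples for the second class in Corollary~\ref{cor:unbounded}.
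\end{enumerate}
Here $\opt$ refers to the class in question. Moreover, in Problem~\ref{prob:main}, loss $\Omega(B^2\eta)$ is unavoidable even when $\opt=0$.
\end{proposition}
\begin{proof}
Part 1 is Long's lower bound for learning homogeneous halfspaces under the uniform distribution on the sphere~\cite{Lon95}: classification error $\eps'$ requires $\Omega(d/\eps')$ samples. Apply it to the labels $B\,\mathrm{sign}(\w\cdot\x)$, for which the norm of $\x$ carries no information.

For Parts 2 and 3, let $p\le1/100$, choose $t$ so that $\pr[\w\cdot\x>t]=p$ for unit $\w$, and use the labels $f_\w(\x)=H\ind\{\w\cdot\x>t\}$. Take $e^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. Any two of the corresponding halfspaces have an intersection of probability at most
\[
\pr[(\w+\w')\cdot\x>2t]\le\pr[\w\cdot\x>2t/\sqrt3]\le e^{-t^2/6}p\le p/2 .
\]
Hence $\|f_\w-f_{\w'}\|_{L_2}^2\ge H^2p$, and a predictor with loss below $H^2p/4$ identifies $\w$. The inputs are independent of $\w$, and each label has entropy $O(p\log(1/p))$. By Fano's inequality, identification requires $\Omega(d/(p\log(1/p)))$ samples.

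For Part 2, choose $H$ and $p$ with $H^2p=8\eps$ and $H^{2+\zeta}p=B_\sigma$, so that $\opt=0$. For Part 3, take $H=LW/(20Ct)$ and choose $p$ so that $H^2p=8\eps$. The Gaussian density at $t$ is at most $2tp$. The ramp of slope $LW$ that rises from $0$ to $H$, starting at $t$, therefore has loss at most $H^2\cdot2tpH/(LW)=H^2p/(10C)$. In both cases $C\cdot\opt+\eps<H^2p/4$, and the bounds follow.

For the last claim, consider the labels $0$ and $B\ind\{\w\cdot\x>t\}$, with $p=\eta/10$. By Markov's inequality, with probability at least $0.9$ the adversary can replace every nonzero label by zero. The two observed samples are then within total variation distance $0.1$. The two targets are at squared distance $B^2\eta/10$, so on one of them the learner has loss at least $B^2\eta/40$ with probability at least $0.45$.
\end{proof}

\end{document}
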